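\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,times}
\newtheorem{assumption}{Assumption}
\newtheorem{model}{Model}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{\textbf{Identifiability of causal effects with a single cause and a binary outcome}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under unmeasured confounding, causal effects on a binary outcome are known to be identifiable if at least three treatments follow a Gaussian one-factor model, the link is known and is not the probit, and the sign of confounding is known. We show that neither multiple causes nor the sign is needed when only one of the confounder and the treatment noise is Gaussian. In linear treatment and binary choice models with a known non-probit link, the effect of a single treatment associated with the outcome is identifiable for almost every distribution of the other component, without instruments, proxies or covariates. Under the logit link this holds for every density whose support is bounded on one side. If the confounders are the Gaussian component, there may be any number of them and any number of dependent treatments. We also find estimating equations that are free of the unknown distribution and, under a variance condition, give a root-$n$ estimator. For the logit link with Gaussian noise, this condition holds when confounding opposes the effect and is less than twice as strong. When confounding reinforces the effect, the efficient information for a continuously distributed confounder is zero.
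\end{abstract}

\section{Introduction}

An association between a treatment and an outcome may be due to an unmeasured common cause, and most remedies require an instrument or a proxy. Wang and Blei (2019) proposed using the dependence among several treatments instead. D'Amour (2019) showed that this dependence alone does not identify causal effects, and Miao et al.\ (2023) obtained identification by adding auxiliary variables or assuming that most treatments are null. For a binary outcome, Kong, Yang and Wang (2022) used the shape of the link function. Their theorem assumes a scalar Gaussian confounder, independent Gaussian treatment errors, at least three confounded treatments, a known sign of confounding and a known non-probit link. It fails for several Gaussian confounders (Miao et al., 2023). This leaves open whether multiple causes are needed at all for the link to reveal confounding.

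For continuous outcomes, non-Gaussianity has long been used to identify models with one regressor; see Reiers{\o}l (1950), Hoyer et al.\ (2008) and Schennach and Hu (2013). Ebbes et al.\ (2005), Chen and Chan (2013) and Shuai et al.\ (2023) combine Gaussian confounding with non-Gaussian treatment variation. These arguments use the joint distribution of the treatment and a continuous response, or a linear regression and a Gaussian covariate. A binary outcome shows only one threshold of its latent response. Copula corrections (Park and Gupta, 2012; Mayer and Wied, 2024) can handle binary outcomes, but they take the confounding term to be a function of the rank of the treatment residual. Also related is logistic regression with normal measurement error of unknown variance (K\"uchenhoff, 1995; Shklyar, 2015; Yang and Wu, 2026), where the classical error has no effect on the outcome. In our problem, that effect is the parameter of interest.

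In this paper, we keep the linear models and known link of Kong et al.\ (2022), assume that either the confounder or the treatment noise is Gaussian, and leave the distribution of the other unspecified. For a non-probit link, one treatment associated with the outcome then suffices for almost every such distribution, and no sign is required. With Gaussian confounders, we allow any number of confounders, including those that affect only one treatment, and we do not need conditionally independent treatments. For the logit link we give an explicit class of distributions with no exceptions. We then show that the same smoothing device yields root-$n$ estimation in one region of the parameter space, while in another region, for one treatment and the logit link, the effect is identifiable but the information is zero.

\section{Framework}

Let $A\in\R^p$ be the treatment, with $p=1$ allowed, and let $Y(a)$ be the binary potential outcome under treatment $a$. We observe $n$ independent copies of $(A,Y)$, where $Y=Y(A)$. Our targets are the coefficient $\beta$ below and the mean potential outcome $E\{Y(a)\}$.

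\begin{assumption}[Linear treatment and binary choice models]\label{as:1}
For mutually independent unobserved $U$, $\epsilon$ and $T$,
\[
A=\Theta U+\epsilon,\qquad Y(a)=1(T\le \alpha+\beta^\T a+\gamma^\T U),
\]
and $T$ has a known distribution function $G$ with a bounded density.
\end{assumption}

Assumption \ref{as:1} implies ignorability given $U$. Kong et al.\ (2022) take both $U$ and $\epsilon$ to be Gaussian. We consider the two models obtained by dropping one of these restrictions.

\begin{model}[Gaussian confounders]
The vector $U$ is standard normal and of unknown dimension, $\Theta$ is unrestricted, and $\epsilon$ has an unknown distribution $F$ on $\R^p$.
\end{model}

\begin{model}[Gaussian noise]
There is one treatment $A=U+\epsilon$, where $\epsilon\sim\N(0,\sigma^2)$ with $\sigma^2>0$ unknown, and $U$ has an unknown distribution $F$ on $\R$.
\end{model}

Both models have the reduced form
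\begin{equation}\label{eq:red}
A=S+Z,\qquad Y=1(T\le\alpha+b^\T A+V),
\end{equation}
where $S\sim F$, the centred Gaussian vector $(Z,V)$ and $T$ are independent. Write $\Sigma=\var(Z)$, $c=\cov(Z,V)$, $\tau^2=\var(V)$ and $\psi=(\alpha,b,c,\tau^2)$. Let $G_v(y)=E\{G(y+v^{1/2}\zeta)\}$, where $\zeta$ always denotes a standard normal variable independent of all others.

In Model 1, $S=\epsilon$, $Z=\Theta U$, $V=\gamma^\T U$ and $b=\beta$, so that $E\{Y(a)\}=G_{\tau^2}(\alpha+\beta^\T a)$. In Model 2, $S=U$, $Z=\epsilon$, $V=-\gamma\epsilon$ and $b=\beta+\gamma$. If $\tau\neq0$, then
\begin{equation}\label{eq:back}
\gamma=-\tau^2/c,\qquad \beta=b+\tau^2/c,\qquad \sigma^2=c^2/\tau^2,
\end{equation}
and $F$ follows by deconvolution. If $\tau=0$, then $\beta=b$ and $E\{Y(a)\}=G(\alpha+\beta a)$. Hence in either model $\psi$ and the distribution of $A$ determine $\beta$ and $E\{Y(a)\}$.

We call a quantity identifiable if it takes the same value under all members of the model that generate the true distribution of $(A,Y)$. Conditions on $F$ are imposed only on the truth, and competing members are unrestricted.

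\section{Identification with a single cause}

Some distributions $F$ have to be excluded, and we first say in what sense they are rare. Let $\nu_1,\nu_2,\ldots$ enumerate the distributions $\N(s,vI)$ with $s$ and $v>0$ rational. A statement holds \emph{for almost every $F$} if it holds with probability one at
\begin{equation}\label{eq:FW}
F=\Big(F_0+\sum_i W_i\nu_i\Big)\Big/\Big(1+\sum_i W_i\Big),
\end{equation}
for every distribution $F_0$ and every almost surely summable sequence of independent positive random variables $W_i$ with Lebesgue densities. This is a form of prevalence (Hunt et al., 1992). The weights may be arbitrarily small, so the distributions concerned are dense in total variation. The exceptional set may depend on the link and the true parameters.

\begin{theorem}\label{thm:1}
Suppose that Assumption \ref{as:1} and Model 1 or Model 2 hold, and that
\begin{itemize}
\item[(A1)] $(b,c)\ne0$.
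\end{itemize}
If $T$ is not normal, then $\alpha$, $\beta$ and $E\{Y(a)\}$ are identifiable for almost every $F$. They are identifiable without exception if
\begin{itemize}
\item[(A2)] $G$ is logistic, $F$ has a Lebesgue density, and each coordinate of $S$ is bounded above or bounded below.
\end{itemize}
If $T$ is normal, then in Model 1 $E\{Y(a)\}$ is still identifiable for almost every $F$. In Model 2 with normal $T$ and $\gamma\neq0$, there is no $F$ for which $\beta$ is identifiable, and no $F$ with finite variance for which the function $a\mapsto E\{Y(a)\}$ is identifiable.
\end{theorem}

Condition (A1) holds whenever $Y$ is associated with $A$. Condition (A2) covers the uniform, beta, gamma, Weibull, lognormal and Pareto distributions. In Model 2 with $\gamma\neq0$, Theorem \ref{thm:1} shows that the condition of Kong et al.\ (2022) on the link is necessary and, for almost every confounder distribution, sufficient with one cause.

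We next outline the argument. Fix $h>0$, let $\varphi_h$ be the density of $\N(0,h^2I)$, and let $\xi\sim\N(0,h^2I)$ be artificial noise. Put
\[
\Omega=\Sigma+h^2I,\quad d=\Sigma b+c,\quad k=b-\Omega^{-1}d,\quad w=b^\T\Sigma b+2b^\T c+\tau^2-d^\T\Omega^{-1}d .
\]
For fixed $\Sigma$ and $h$, the map from $\psi$ to $\vartheta=(\alpha,k,d,w)$ is a smooth bijection with a smooth inverse, and $w-k^\T d=\tau^2+b^\T c$. Given $S=s$ and $A+\xi=\Omega t$, the index $\alpha+b^\T A+V$ is normal with mean $\ell=\alpha+k^\T s+d^\T t$ and variance $w$. This variance vanishes only if $b^\T Z+V=0$, so $\vartheta$ lies in $\Pi=\{w>0\}\cup\{w=0,\,d=0\}$. It follows that
\begin{equation}\label{eq:ker}
E\{\varphi_h(\Omega t-A)Y\}=C(t)\int e^{t^\T s}G_w(\ell)\,\mu(\de s),\qquad \mu(\de s)=e^{-s^\T\Omega^{-1}s/2}F(\de s),
\end{equation}
where $C(t)$ is the $\N(0,\Omega)$ density at $\Omega t$.

Identification now takes three steps. First, any competing model can be rewritten with the true $F$ and $\Sigma$. By \eqref{eq:ker}, its parameter $\widetilde\vartheta$ then satisfies
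\begin{equation}\label{eq:E}
\int e^{t^\T s}\Delta(s,t)\,\mu(\de s)=0\quad(t\in\R^p),
\end{equation}
with $\Delta=G_w(\ell)-G_{\widetilde w}(\widetilde\ell\,)$. Second, \eqref{eq:E} forces $\Delta$ to vanish identically. Third, the characterization of the normal distribution in Kong et al.\ (2022, Lemma 1) gives $\widetilde\vartheta=\vartheta$. The first two steps rest on the following lemma, whose last part is used for estimation.

\begin{lemma}\label{lem:key}
Fix $G$, $\Sigma$, $h$ and $\vartheta\in\Pi$ with $(k,d)\neq0$. The following statements hold for almost every $F$, and also whenever (A2) holds.
\begin{itemize}
\item[(I)] If $F*\N(0,\Sigma)=\widetilde F*\N(0,\widetilde\Sigma)$, then $\Sigma-\widetilde\Sigma$ is positive semidefinite.
\item[(II)] If $\widetilde\vartheta\in\Pi$ and $\Delta=G_w(\ell)-G_{\widetilde w}(\widetilde\ell\,)$ satisfies \eqref{eq:E}, then $\Delta\equiv0$.
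\item[(III)] If $T$ is not normal and $w>\max(0,k^\T d)$, then no derivative $\Delta=\delta^\T\partial G_w(\ell)/\partial\vartheta$ with $\delta\ne0$ satisfies \eqref{eq:E}.
\end{itemize}
\end{lemma}

\begin{remark}
It is not enough that $F$ be non-Gaussian. Let $\pr(Y=1)=1/2$, $U\mid Y\sim\N(2Y-1,1-\sigma^2)$ and $A=U+\epsilon$, where $\epsilon\sim\N(0,\sigma^2)$ is independent of $(U,Y)$ and $0<\sigma^2<1$. This is Model 2 with the logit link, $\beta=0$ and $\gamma=2/(1-\sigma^2)$. However, the log odds of $Y$ given $A$ are $2A$, so $\beta=2$ and $\gamma=0$ give the same observed distribution.
\end{remark}

\begin{remark}
Lemma \ref{lem:key} allows any $\Sigma$. The positive conclusions of Theorem \ref{thm:1} therefore persist if $F$ is convolved with a fixed Gaussian distribution, which can be absorbed into $Z$. In particular, we do not identify $\sigma^2$ by taking it to be the variance of the largest Gaussian component of $A$.
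\end{remark}

A continuous covariate removes the non-Gaussian exceptions for a single cause, even if it affects both treatment and outcome. Let $X\in\R^q$ be independent of $(U,\epsilon,T)$, and replace the equations in Assumption \ref{as:1} by
\begin{equation}\label{eq:cov}
A=\Theta U+BX+\epsilon,\qquad Y(a)=1(T\le\alpha+\beta^\T a+\gamma^\T U+\eta^\T X).
\end{equation}

\begin{theorem}\label{thm:2}
Suppose that \eqref{eq:cov} holds with $(U,\epsilon)$ as in Model 1 or Model 2, and that $T$ is not normal. Suppose that the support of $X$ has the form $\R\times\mathcal X$ and lies in no hyperplane, and that the first element of $\rho=\eta+B^\T\beta$ is non-zero. If no non-zero linear combination of $A-BX$ is normal or constant, then $\alpha$, $\beta$, $\eta$ and $E\{Y(a)\}$ are identifiable. If $p=1$, $c\neq0$ and $F$ is normal and non-degenerate, then $\beta$ is not identifiable.
\end{theorem}

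\section{Estimation}

We return to the case without covariates. After noise is added to the treatment, that noise can take the place of the confounder.

\begin{lemma}\label{lem:mom}
In \eqref{eq:red}, suppose that $v=v(\psi)=\tau^2+2b^\T c-\|c\|^2/h^2$ is positive. Then
\[
(S,\ A+\xi,\ b^\T A+V)\overset{\mathcal D}{=}(S,\ A+\xi,\ b^\T A+c^\T\xi/h^2+v^{1/2}\zeta).
\]
Consequently, for every $x\in\R^p$ and every $F$, the function
\[
m_x(A,Y;\psi)=\varphi_h(x-A)\big[Y-G_v\{\alpha+b^\T A+c^\T(x-A)/h^2\}\big]
\]
has conditional mean zero given $S$.
\end{lemma}

Estimating equations that eliminate a latent distribution are familiar from Stefanski and Carroll (1987), and adding noise is familiar from Cook and Stefanski (1994). Here no error variance has to be known and no extrapolation is involved. Following the integrated moment approach of Dom\'inguez and Lobato (2004), we proceed as follows.

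\begin{description}
\item[Step 1.] Fix $h$ and a compact set $\Psi\subset\{\psi:v(\psi)>0\}$. Let $\widehat\psi$ minimize
\[
\int\Big\{n^{-1}\sum_{i=1}^n m_x(A_i,Y_i;\psi)\Big\}^2\pi(\de x)
\]
over $\Psi$, where $\pi$ is the standard normal distribution on $\R^p$.
\item[Step 2.] In Model 1, estimate $\beta$ by $\widehat b$ and $E\{Y(a)\}$ by $G_{\widehat\tau^2}(\widehat\alpha+\widehat b^\T a)$. In Model 2, estimate $\beta$, $\gamma$ and $\sigma^2$ by substituting $\widehat\psi$ into \eqref{eq:back}.
\end{description}

\begin{theorem}\label{thm:3}
Suppose that \eqref{eq:red} and (A1) hold, that $T$ is not normal, and that the true $\psi$ is interior to $\Psi$. Put $\dot m_x=E(\partial m_x/\partial\psi)$ and $J=\int\dot m_x\dot m_x^\T\,\pi(\de x)$. For almost every $F$, and whenever (A2) holds, $J$ is non-singular and, in distribution,
\[
n^{1/2}(\widehat\psi-\psi)\to\N\Big[0,\ J^{-1}\var\Big\{\int\dot m_x\,m_x(A,Y;\psi)\,\pi(\de x)\Big\}J^{-1}\Big].
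\]
\end{theorem}

The estimators in Step 2 are then asymptotically normal by the delta method. Suitable $h$ and $\Psi$ exist exactly when $\tau^2+2b^\T c>0$. In Model 1 this holds, for example, if $\gamma\ne0$ and $\beta^\T\Theta\gamma\geq0$. In Model 2 it means that $\gamma(2\beta+\gamma)<0$, so that confounding opposes the effect and is less than twice as strong. Some restriction of this kind is unavoidable.

\begin{theorem}\label{thm:4}
Suppose that Assumption \ref{as:1} and Model 1 or Model 2 hold with $p=1$ and $G$ logistic, and that the support of $F$ has an accumulation point. Suppose that $\tau^2+bc<0$, which in Model 2 means $\beta\gamma>0$. Then every square-integrable $m(A,Y)$ with $E(m\mid S)=0$ vanishes almost surely, and the efficient information for $\beta$ is zero even if all other finite-dimensional parameters are known.

More precisely, for any $M,\delta>0$ there are distributions $F_n$, with $\de F_n/\de F\to1$ uniformly, such that the distributions of the sample under $(\beta,F)$ and $(\beta+Mn^{-1/2},F_n)$ are within total variation distance $\delta$ for all large $n$.
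\end{theorem}

Thus in Model 2, under (A2) and $0<|\gamma|<2|\beta|$, the effect is always identifiable, but the direction of confounding decides how well it can be estimated. If $\beta\gamma<0$, there is an asymptotically normal root-$n$ estimator. If $\beta\gamma>0$, no regular root-$n$ estimator exists. A comparable separation of identification from information occurs in binary panel models (Chamberlain, 2010), where it depends on the link.

\section{Discussion}

In linear binary choice models, the shape of a known link can reveal confounding with a single cause. The role of the three treatments in Kong et al.\ (2022) is to separate two Gaussian sources of treatment variation, and a difference in the shapes of the two distributions can do the same. Their fully Gaussian model is an exceptional case for us, so our results do not contain their theorem.

The assumptions remain substantial. Both equations are linear, the link is known, and one latent component is Gaussian. We have not classified all exceptional $F$ in Theorem \ref{thm:1}. For $p=1$, Theorems \ref{thm:3} and \ref{thm:4} do not cover the region $\tau^2+2bc\le0\le\tau^2+bc$, which includes the absence of confounding. In Model 2, estimating $E\{Y(a)\}$ also requires deconvolution, and we claim no rate for it.

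\section*{Appendix}

We write $\phi_T$ for the characteristic function of $T$, and use two auxiliary facts. The first is a form of Lemma 1 of Kong et al.\ (2022).

\begin{lemma}\label{lem:scale}
Suppose that $\phi_T(\kappa y)=\phi_T(y)e^{Q(y)}$ for all real $y$, where $\kappa>0$ and $Q$ is a polynomial of degree at most two with $Q(0)=0$. If $T$ is neither normal nor constant, then $\kappa=1$ and $Q=0$.
\end{lemma}

Indeed, if $\kappa\neq1$ we may take $\kappa<1$, and iteration gives $\phi_T(y)=\exp\{-\sum_{j\ge0}Q(\kappa^jy)\}$, so that $T$ is normal or constant. If $\kappa=1$, then $Q$ vanishes near zero.

\begin{lemma}\label{lem:hardy}
Let $\nu$ be a signed measure on $(0,\infty)$ with $\int e^{\delta y^2}|\nu|(\de y)<\infty$ for some $\delta>0$. If $\int e^{ry}\nu(\de y)$ is bounded for $r\ge0$, then $\nu=0$.
\end{lemma}

To see this, let $f(x)=\int e^{-\delta(x-y)^2}e^{\delta y^2}\nu(\de y)=e^{-\delta x^2}\int e^{2\delta xy}\nu(\de y)$. Then $f(x)=O(e^{-\delta x^2})$, and its Fourier transform is $O\{e^{-z^2/(4\delta)}\}$. By the theorem of Hardy (1933), these two bounds imply that $f$ is a multiple of $e^{-\delta x^2}$. The Laplace transform of $\nu$ is therefore constant, and its limit at $-\infty$ is zero.

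\subsection*{Proof of Theorem \ref{thm:1}}

Condition (A1) is equivalent to $(k,d)\ne0$. Let $F$ satisfy the conclusions of Lemma \ref{lem:key}, and let $(\widetilde F,\widetilde\Sigma,\widetilde\psi)$ generate the same observed distribution. By (I), $\widetilde F=F*\N(0,\Sigma-\widetilde\Sigma)$. Moving this Gaussian component into $\widetilde Z$ leaves $\widetilde\psi$ unchanged, so we may take $\widetilde F=F$ and $\widetilde\Sigma=\Sigma$. Then \eqref{eq:ker} and (II) give $G_w(\ell)\equiv G_{\widetilde w}(\widetilde\ell\,)$.

Letting $(s,t)$ tend to infinity along lines shows that $(\widetilde k,\widetilde d)=\kappa(k,d)$ for some $\kappa>0$. Hence $G_w(\alpha+y)=G_{\widetilde w}(\widetilde\alpha+\kappa y)$ for all $y$. If $T$ is not normal, taking characteristic functions and applying Lemma \ref{lem:scale} gives $\widetilde\vartheta=\vartheta$, and so $\widetilde\psi=\psi$. By Section 2, $\alpha$, $\beta$ and $E\{Y(a)\}$ are identifiable.

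Now let $T$ be normal, and without loss of generality standard normal. The same identity gives
\begin{equation}\label{eq:probit}
(\widetilde\alpha,\widetilde b,\widetilde c)=\kappa(\alpha,b,c),\qquad 1+\widetilde\tau^2=\kappa^2(1+\tau^2).
\end{equation}
In Model 1, $E\{Y(a)\}=G\{(\alpha+b^\T a)/(1+\tau^2)^{1/2}\}$ is invariant under \eqref{eq:probit}, and so is identifiable.

In Model 2 with $\gamma\neq0$, take any $\kappa>1$ and define $\widetilde\psi$ by \eqref{eq:probit}. Then \eqref{eq:back} gives $\widetilde\sigma^2=c^2/(\tau^2+1-\kappa^{-2})<\sigma^2$, so $\widetilde\psi$ is realized in Model 2 with $\widetilde F=F*\N(0,\sigma^2-\widetilde\sigma^2)$. Put $Y^*=\alpha+bA+V-T$. The new model changes the distribution of $(A,Y^*)$ to that of $(A,\kappa Y^*)$, and so preserves that of $(A,Y)$. Its causal coefficient is $\kappa\beta_\kappa$, where $\beta_\kappa=\beta+(1-\kappa^{-2})/c$, and this is not constant in $\kappa$. Its mean potential outcome is $\pr\{Y^*+\beta_\kappa(a-A)\ge0\}$. For $\beta_\kappa\neq0$, this function of $a$ determines the distribution of $A-Y^*/\beta_\kappa$. If $F$ has finite variance, the variance of that distribution is a non-constant quadratic in $1/\beta_\kappa$. This completes the proof.

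\subsection*{Proof of Lemma \ref{lem:key} for almost every $F$}

Let $F$ be as in \eqref{eq:FW}. If (I) fails, then the characteristic function of $F$ at $ru$ is $O(e^{-\delta r^2})$ as $r\to\infty$, for some rational vector $u$ and rational $\delta>0$. Choose a $\nu_i$ whose characteristic function does not obey this bound. Given the other weights, at most one value of $W_i$ is compatible with it. There are countably many pairs $(u,\delta)$, so (I) holds almost surely.

\emph{A dimension count.} Define the rank of $\Delta$ as the supremum of the ranks of all finite matrices with entries $e^{t_j^\T s_i}\Delta(s_i,t_j)$. Consider a family of the functions $\Delta$ in (II) or (III), indexed by a smooth manifold of dimension less than $N$. We claim that, almost surely, no member of rank at least $N$ satisfies \eqref{eq:E}.

The $\nu_i$ approximate every point mass weakly. Thus for such a member there are indices $i_1,\ldots,i_N$ and rational $t_1,\ldots,t_N$ for which the matrix with entries
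\[
\int e^{t_j^\T s-s^\T\Omega^{-1}s/2}\Delta(s,t_j)\,\nu_{i_l}(\de s)\qquad(j,l=1,\ldots,N)
\]
is non-singular. Fix these indices and points, and condition on the remaining weights. Wherever the matrix is non-singular, \eqref{eq:E} expresses $(W_{i_1},\ldots,W_{i_N})$ as a locally Lipschitz function of the index of $\Delta$. Here we treat the two pieces of $\Pi$ separately, and use the bounded density of $T$ on the piece $w=0$. The image of this function is a Lebesgue null set in $\R^N$. A countable union proves the claim. In particular, almost surely no $\Delta$ of infinite rank in (II) or (III) satisfies \eqref{eq:E}.

\emph{Two facts about rank.} Translating $(s,t)$ in $\Delta$ only rescales the rows and columns of the relevant matrices. Therefore the rank of $\Delta$ is at least that of any pointwise limit of multiples of its translates. A non-zero constant has infinite rank.

Next let $\Delta=D(k^\T s+d^\T t)$ with $D$ continuous and not identically zero. If $k^\T u=0$ for some $u\neq0$, choose $s_0$ and an open set of $t$ on which $\Delta(s_0,t)\ne0$. Along the line $s_0+\R u$, the functions $e^{t^\T s}\Delta(s,t)$ include non-zero multiples of infinitely many distinct exponentials, so the rank is infinite. The case $d=0$ is symmetric. There remains $p=1$ and $kd\ne0$, where
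\begin{equation}\label{eq:P}
e^{ts}D(ks+dt)=e^{-ks^2/(2d)-dt^2/(2k)}P(ks+dt),\qquad P(y)=D(y)e^{y^2/(2kd)}.
\end{equation}
The rank is the dimension of the span of the translates of $P$. If it is finite, then $P$ is an exponential polynomial, that is, a finite sum of polynomials times complex exponentials (Anselone and Korevaar, 1964). A non-zero exponential polynomial cannot decay at a Gaussian rate along a line.

\emph{Proof of (II).} If $(\widetilde k,\widetilde d)$ is not a positive multiple of $(k,d)$, the translates of $\Delta$ in some direction converge to a non-zero constant, and the rank is infinite. Otherwise $\Delta=D(k^\T s+d^\T t)$, where $D(y)=G_w(\alpha+y)-G_{\widetilde w}(\widetilde\alpha+\kappa y)$ and $\kappa>0$. Since $D$ is bounded, a finite non-zero rank requires $p=1$ and $kd>0$, and then $w,\widetilde w>0$. If the rank is one, $P$ is a multiple of a real exponential. Then $\Delta$ has a constant sign and \eqref{eq:E} fails.

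It remains to exclude finite ranks of at least two. For each $N$, the set of $(\widetilde\alpha,\kappa,\widetilde w)\in\R\times(0,\infty)^2$ with rank at most $N$ is the zero set of a real-analytic function, namely the integral of the squared minor of order $N+1$ over a box of points $(s_i,t_j)$. Such a zero set is a countable union of analytic manifolds, by {\L}ojasiewicz's structure theorem (Krantz and Parks, 2002, Chapter 6). We show below that for each $\kappa$, at most one $(\widetilde\alpha,\widetilde w)$ gives a finite rank. The manifolds therefore have dimension at most one, and the dimension count with $N=2$ finishes the proof of (II).

Suppose that two distinct pairs $(\alpha_1,w_1)$ and $(\alpha_2,w_2)$ give finite ranks for the same $\kappa$. Subtracting the two functions $D$ and using \eqref{eq:P}, we find that $G_{w_1}(\alpha_1+y)-G_{w_2}(\alpha_2+y)$ is an exponential polynomial times $e^{-y^2/(2\lambda)}$, where $\lambda=\kappa^2kd>0$. The Fourier transform of its derivative gives, for real $z$,
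\begin{equation}\label{eq:B}
\phi_T(z)R(z)=-izQ(z)e^{-\lambda z^2/2},\qquad R(z)=e^{-i\alpha_1z-w_1z^2/2}-e^{-i\alpha_2z-w_2z^2/2},
\end{equation}
where $Q$ is an exponential polynomial that is not identically zero.

If $w_1=w_2$, then $Q\{2\pi j/(\alpha_1-\alpha_2)\}=0$ for all integers $j\neq0$. As a sequence in $j$, these values satisfy a linear recurrence with non-zero characteristic roots, so $Q(0)=0$. But dividing \eqref{eq:B} by $z$ and letting $z\to0$ gives $Q(0)=\alpha_1-\alpha_2\ne0$, a contradiction.

If $w_1\neq w_2$, the zeros of $R$ solve $i(\alpha_1-\alpha_2)z+(w_1-w_2)z^2/2\in2\pi i\mathbb Z$. Apart from the origin, at most one of them is purely imaginary. By \eqref{eq:B}, $\phi_T$ extends meromorphically, is regular at zero, and has at most one pole on the imaginary axis. A characteristic function regular at zero is regular in the horizontal strip bounded by its nearest singularities on the imaginary axis (Lukacs, 1970, Theorem 7.1.1). Hence $\phi_T$ is regular in the upper or the lower half-plane. In either half-plane, the number of zeros of $R$ with modulus at most $r$ is of order $r^2$, and all of them must be zeros of $Q$. This is impossible, because $Q$ has exponential type and so has only $O(r)$ such zeros.

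\emph{Proof of (III).} Write $g=G_w'>0$. The derivative is
\begin{equation}\label{eq:tan}
\Delta=g(\ell)L+\delta_wg'(\ell)/2,\qquad L=\delta_\alpha+\delta_k^\T s+\delta_d^\T t .
\end{equation}
If $L$ is not a function of $\ell$, translating in a direction that fixes $\ell$ and rescaling gives the limit $g(\ell)$. If $L$ is a function of $\ell$, then so is $\Delta$. Moreover $\Delta\not\equiv0$, since otherwise $g$ would be a normal density and $T$ would be normal.

In both cases it suffices to show that a non-zero function $D(y)=g(\alpha+y)(\delta_0+\delta_1y)+\delta_2g'(\alpha+y)$ gives infinite rank. Only $p=1$ and $kd\ne0$ need attention. The function $D$ is entire, and for real $y$ we have $|D(y)|\le C(1+|y|)$ and $|D(iy)|\le C(1+|y|)e^{y^2/(2w)}$. Thus $P$ in \eqref{eq:P} decays at a Gaussian rate along the real axis if $kd<0$, and along the imaginary axis if $0<kd<w$. It is not an exponential polynomial, and (III) follows.

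\subsection*{Proof of Lemma \ref{lem:key} under (A2)}

After reflecting coordinates, we may assume that every coordinate of $S$ is bounded above. Let $u$ have positive coordinates, and let $H(u)$ be the essential supremum of $u^\T S$. The cumulant generating function $K$ of $F$ satisfies $K(ru)/r\to H(u)$ as $r\to\infty$. In (I), the cumulant generating function of $\widetilde F$ is $K(t)+t^\T(\Sigma-\widetilde\Sigma)t/2$, and it is convex. Evaluating at $ru$ and dividing by $r^2$ shows that $u^\T(\Sigma-\widetilde\Sigma)u$ is convex on the positive orthant, which proves (I).

Let $\mu_r$ be the probability measure proportional to $e^{ru^\T s}\mu(\de s)$. The part of the support of $F$ where $u^\T s\geq H(u)-1$ is bounded, and $\mu$ has all exponential moments. Hence $\int e^{C|s|}\mu_r(\de s)=O(1)$ as $r\to\infty$, for every $C$. For the logistic link, $1-G(y)=e^{-y}-e^{-2y}+e^{-3y}G(y)$, so uniformly in $y\in\R$,
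\begin{equation}\label{eq:exp}
1-G_w(y)=e^{-y+w/2}-e^{-2y+2w}+O(e^{-3y}),\qquad 1-G_w(y)\asymp\min(1,e^{-y}).
\end{equation}
The first expansion may be differentiated in $y$ and $w$.

We shall use the following observation. Let $f$ be real-analytic with at most exponential growth, and let $\delta>0$. Suppose that for every $t_0\in\R^p$,
\begin{equation}\label{eq:cap}
\int e^{(ru+t_0)^\T s}f(s)\,\mu(\de s)=O[e^{r\{H(u)-\delta\}}]\qquad(r\to\infty).
\end{equation}
Then $f\equiv0$. Indeed, the same bound holds for the integral over the cap $\{u^\T s>H(u)-\delta\}$. Apply Lemma \ref{lem:hardy} to the image of $e^{t_0^\T s}f\mu$ on this cap under $s\mapsto u^\T s-H(u)+\delta$. The integral of $e^{t_0^\T s}f$ over the cap is thus zero for every $t_0$. Since $F$ has a density, $f$ vanishes on a set of positive Lebesgue measure, and hence everywhere.

\emph{Proof of (II).} If $d=\widetilde d=0$, uniqueness of Laplace transforms and analyticity give $\Delta\equiv0$. Otherwise, exchanging $\vartheta$ and $\widetilde\vartheta$ and using the symmetry of $G$ if necessary, we may assume that $d^\T u>0$ on an open set of positive vectors $u$. At $t=ru$, \eqref{eq:E} and \eqref{eq:exp} give $e^{-rd^\T u}\asymp\min(1,e^{-r\widetilde d^\T u})$. Therefore $\widetilde d=d$. Put
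\[
f_j(s)=e^{-j(\alpha+k^\T s)+j^2w/2}-e^{-j(\widetilde\alpha+\widetilde k^\T s)+j^2\widetilde w/2}\qquad(j=1,2).
\]
Substituting \eqref{eq:exp} into \eqref{eq:E} shows that $f_1$ satisfies \eqref{eq:cap} with $\delta=d^\T u$, so $f_1\equiv0$. The next term of the expansion then shows that $f_2$ satisfies \eqref{eq:cap}, so $f_2\equiv0$. Hence $k=\widetilde k$, $\alpha-w/2=\widetilde\alpha-\widetilde w/2$ and $\alpha-w=\widetilde\alpha-\widetilde w$, which gives $\widetilde\vartheta=\vartheta$.

\emph{Proof of (III).} Suppose that \eqref{eq:tan} satisfies \eqref{eq:E}. If $d=0$, taking $t=ru$ gives $r\delta_d^\T u\int g(\ell)\,\de\mu_r=O(1)$, and the integral is bounded away from zero. So $\delta_d=0$. Uniqueness of Laplace transforms and analyticity give $\Delta\equiv0$, which was shown after \eqref{eq:tan} to be impossible for $\delta\neq0$. If $d\neq0$, we may again assume that $d^\T u>0$ on an open set. Differentiating \eqref{eq:exp} gives
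\[
\Delta=e^{-\ell+w/2}(L-\delta_w/2)-2e^{-2\ell+2w}(L-\delta_w)+O\{(1+|L|)e^{-3\ell}\}.
\]
At $t=ru$, equation \eqref{eq:E} yields $r\delta_d^\T u=O(1)$, so $\delta_d=0$. Two applications of \eqref{eq:cap} now give $L-\delta_w/2\equiv0$ and $L-\delta_w\equiv0$. Thus $\delta=0$, and the proof is complete.

\subsection*{Proof of Theorem \ref{thm:2}}

The argument follows Reiers{\o}l (1950). Given $X=x$, the distribution of $A$ is a fixed distribution shifted by $Bx$, so $B$ is identifiable. Put $A^*=A-BX$ and $Y^*=\alpha+\rho^\T x+b^\T A^*+V-T$, for a fixed $x$ in the support of $X$. Conditional distributions given $X$ are continuous in $X$, so two observationally equivalent models agree at every point of the support. Varying the first covariate over $\R$ shows that $(A^*,\widetilde Y^*/\kappa)\overset{\mathcal D}{=}(A^*,Y^*)$, where $\kappa=\widetilde\rho_1/\rho_1>0$. Also
\begin{equation}\label{eq:cf}
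E(e^{iu^\T A^*+iyY^*})=\phi_{A^*}(u+yb)\,\phi_T(-y)\exp\{iy(\alpha+\rho^\T x)-yc^\T u-y^2(\tau^2/2+b^\T c)\}.
\end{equation}
Let $\Lambda=\log\phi_{A^*}$ near zero, and let $\delta=b-\widetilde b/\kappa$. Comparing \eqref{eq:cf} in the two models gives
\[
\Lambda(u+y\delta)-\Lambda(u)-\Lambda(y\delta)=y(c-\widetilde c/\kappa)^\T u
\]
for small $u$ and $y$. Taking $u$ proportional to $\delta$ shows that $\Lambda(y\delta)$ is quadratic near zero, so $\delta^\T A^*$ is normal or constant. Hence $\delta=0$, and then $\widetilde c=\kappa c$. Setting $u=-yb$ in \eqref{eq:cf} and applying Lemma \ref{lem:scale} gives $\kappa=1$, $\widetilde\tau^2=\tau^2$ and $\widetilde\alpha+\widetilde\rho^\T x=\alpha+\rho^\T x$. As $x$ was arbitrary, $\psi$ and $\rho$ are identifiable, and so are $\beta$, $\eta$ and $E\{Y(a)\}$.

Finally, let $p=1$, $c\ne0$ and $F$ be normal and non-degenerate, so that $A^*\sim\N(a_0,\sigma_A^2)$. Given this distribution and $\rho$, the data depend on $\psi$ only through $\alpha-ca_0/\sigma_A^2$, $b+c/\sigma_A^2$ and $w_0=\tau^2-c^2/\sigma_A^2>0$. Vary $c$ with these quantities fixed. Each resulting $\psi$ has $c^2/\tau^2<\sigma_A^2$, and so is realized in both models. This changes $\beta$, which up to a constant equals $-c/\sigma_A^2$ in Model 1 and $w_0/c$ in Model 2.

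\subsection*{Proof of Lemma \ref{lem:mom} and Theorem \ref{thm:3}}

The variables $b^\T Z+V$ and $b^\T Z+c^\T\xi/h^2+v^{1/2}\zeta$ both have variance $b^\T\Sigma b+2b^\T c+\tau^2$, and both have covariance $\Sigma b+c$ with $Z+\xi$. Each is jointly Gaussian with $Z+\xi$, and all are independent of $S$. This proves the identity in distribution. Conditioning on $S$ and $A+\xi=x$, so that $\xi=x-A$, gives $E(m_x\mid S)=0$. Lemma \ref{lem:mom} follows.

The same covariance calculation applies to any $\widetilde\psi\in\Psi$. Together with \eqref{eq:ker}, it gives
\[
E\{m_{\Omega t}(A,Y;\widetilde\psi)\}=C(t)\int e^{t^\T s}\{G_w(\ell)-G_{\widetilde w}(\widetilde\ell\,)\}\,\mu(\de s),
\]
where $\widetilde\vartheta$ is computed from $\widetilde\psi$ and the true $\Sigma$, and $\widetilde w\ge v(\widetilde\psi)>0$. By Lemma \ref{lem:key}(II) and the proof of Theorem \ref{thm:1}, the population criterion vanishes on $\Psi$ only at the true $\psi$. Since $v>0$, we have $w>0$ and $w-k^\T d=\tau^2+b^\T c>0$. Lemma \ref{lem:key}(III) therefore shows that $J$ is non-singular.

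Because of the factor $\varphi_h(x-A)$, the function $m_x$ and its first three derivatives in $\psi$ are bounded by a polynomial in $|x|$, uniformly over the data and $\Psi$. The sample criterion and its Hessian thus converge uniformly in probability, and $\widehat\psi$ is consistent. Expanding the first-order condition gives
\[
n^{1/2}(\widehat\psi-\psi)=-J^{-1}n^{-1/2}\sum_{i=1}^n\int\dot m_x\,m_x(A_i,Y_i;\psi)\,\pi(\de x)+o_p(1),
\]
and the central limit theorem completes the proof.

\subsection*{Proof of Theorem \ref{thm:4}}

Since $bc<0$, after changing the sign of $A$ if necessary we have $b>0$ and $c<0$. Write $\sigma^2=\var(Z)$, so that $c^2\le\sigma^2\tau^2$. Put $v_0=\tau^2+2bc$ and $I=\alpha+bA+V$, and note that
\begin{equation}\label{eq:neg}
v_0+c^2/\sigma^2\le2(\tau^2+bc)<0 .
\end{equation}
Let $m=m_0(A)+Ym_1(A)$ be square-integrable with $E(m\mid S)=0$. Restricting $S$ to a bounded set of positive probability shows that the density of $(A,Y)$ is at least $C^{-1}\exp\{-a^2/(2\sigma^2)-C|a|\}$. By the Cauchy--Schwarz inequality, for each $\varepsilon>0$ there are $\delta,C>0$ such that
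\begin{equation}\label{eq:growth}
\int|m_j(x+y)|\,e^{-y^2/(2\sigma^2)+\delta y^2}\,\de y\le Ce^{(1+\varepsilon)x^2/(2\sigma^2)}\qquad(j=0,1;\ x\in\R).
\end{equation}
Given $A=a$ and $S=s$, the index $I$ is normal, with a mean linear in $(a,s)$ and a constant variance. The logistic function is bounded and analytic in a strip, so $E(m\mid S=s)$ is real-analytic in $s$. It vanishes on the support of $F$, and hence for every real $s$.

For an integer $j$, define
\[
K_j(a)=e^{-j(\alpha+ba)+j^2v_0/2}\,m_1(a-jc).
\]
Tilting by $e^{-jV}$ shifts $Z$ by $-jc$. Therefore $E\{m_1(A)e^{-jI}\mid S\}=E\{K_j(A)\mid S\}$, and the same holds with $|m_1|$ and $|K_j|$. Fix $a_0\in\R$. For small enough $\varepsilon$, \eqref{eq:neg} and \eqref{eq:growth} show that the numbers
\[
B_j=\int|K_j(a_0+y)|\,e^{jby-y^2/(2\sigma^2)+\delta y^2}\,\de y\le C\exp\big[j^2\{v_0+(1+\varepsilon)c^2/\sigma^2\}/2+C|j|\big]
\]
are summable. In particular, $f=m_0+\sum_{j\ge0}(-1)^jK_j$ is locally integrable. We show that $f=0$.

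For $r\ge0$, let $N=\lfloor r/b\rfloor$ and $\langle f_0\rangle_r=\int f_0(a_0+y)e^{ry-y^2/(2\sigma^2)}\de y$ for any function $f_0$. Up to a factor not depending on $f_0$, this is $E\{f_0(A)\mid S=a_0+\sigma^2r\}$. Since $|G(y)-\sum_{0\le j<N}(-1)^je^{-jy}|\le e^{-Ny}$ for all real $y$, the equation $E(m\mid S=a_0+\sigma^2r)=0$ gives
\[
\Big|\langle m_0\rangle_r+\sum_{0\le j<N}(-1)^j\langle K_j\rangle_r\Big|\le\langle|K_N|\rangle_r\le CB_N ,
\]
where the last step uses $|r-Nb|\le b$. For $j<N$, the part of $\langle|K_j|\rangle_r$ over $y<0$ is at most $B_j$, because $jb\le r$. For $j>N$, the part over $y>0$ is at most $B_j$, because $jb>r$. The part of $\langle|m_0|\rangle_r$ over $y<0$ is bounded. Consequently,
\[
\sup_{r\ge0}\Big|\int_0^\infty f(a_0+y)\,e^{-y^2/(2\sigma^2)}e^{ry}\,\de y\Big|<\infty .
\]
The integrability condition of Lemma \ref{lem:hardy} follows from \eqref{eq:growth} and $\sum_jB_j<\infty$. Thus $f=0$ almost everywhere on $(a_0,\infty)$, and since $a_0$ is arbitrary,
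\[
m_0=-\sum_{j\ge0}(-1)^jK_j .
\]
Replacing $(A,V,\alpha,Y)$ by $(-A,-V,-\alpha,1-Y)$ preserves $b$, $c$ and $\tau^2$. The same argument then gives $m_0+m_1=\sum_{j\le0}(-1)^jK_j$. As $K_0=m_1$, we obtain $\sum_{j\in\mathbb Z}(-1)^jK_j=0$ almost everywhere.

Put $n_1(a)=m_1(a)\exp\{(ba^2/2+\alpha a)/c\}$. This function is integrable by \eqref{eq:growth}, because $b/|c|>\tau^2/c^2\ge1/\sigma^2$. Multiplying the last identity by $\exp\{(ba^2/2+\alpha a)/c\}$ turns it into
\[
\sum_{j\in\mathbb Z}(-1)^je^{j^2(\tau^2+bc)/2}\,n_1(a-jc)=0 .
\]
The Fourier transform of $n_1$ is therefore annihilated by the multiplier $\sum_j(-1)^je^{j^2(\tau^2+bc)/2}e^{ijcz}$. Since $\tau^2+bc<0$, this is a non-zero entire function of $z$. Hence $n_1=0$, and so $m_1=m_0=0$.

It follows that the functions $E\{\chi(S)\mid A,Y\}$, with $\chi$ bounded and of mean zero, are dense among the square-integrable functions of $(A,Y)$ with mean zero. Consider the path $r\mapsto\{\beta+r,(1-r\chi)F\}$ with all other structural parameters fixed. The model for $(S,Z,V,Y)$ along this path is differentiable in quadratic mean at $r=0$, with score $A\{Y-G(I)\}-\chi(S)$, because $E\{A^2G'(I)\}$ is finite and continuous in $b\ne0$. The observed model is then also differentiable in quadratic mean, and its score is the conditional expectation of this score given $(A,Y)$ (van der Vaart, 1998, \S25.5). We can choose $\chi$ so that the observed score has norm less than $\delta/M$, where $\delta$ and $M$ are now as in the theorem. At $r=Mn^{-1/2}$, the Hellinger bound for product measures shows that the total variation distance between the two samples has upper limit at most $\delta/2$. This completes the proof.

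\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Anselone, P. M. and Korevaar, J. (1964). Translation invariant subspaces of finite dimension. \emph{Proc. Am. Math. Soc.} 15, 747--752.
\item Chamberlain, G. (2010). Binary response models for panel data: identification and information. \emph{Econometrica} 78, 159--168.
\item Chen, Z. and Chan, L. (2013). Causality in linear nongaussian acyclic models in the presence of latent Gaussian confounders. \emph{Neural Comput.} 25, 1605--1641.
\item Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. \emph{J. Am. Statist. Assoc.} 89, 1314--1328.
\item D'Amour, A. (2019). On multi-cause causal inference with unobserved confounding: counterexamples, impossibility, and alternatives. arXiv:1902.10286.
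\item Dom\'inguez, M. A. and Lobato, I. N. (2004). Consistent estimation of models defined by conditional moment restrictions. \emph{Econometrica} 72, 1601--1615.
\item Ebbes, P., Wedel, M., B\"ockenholt, U. and Steerneman, T. (2005). Solving and testing for regressor-error (in)dependence when no instrumental variables are available. \emph{Quant. Market. Econ.} 3, 365--392.
\item Hardy, G. H. (1933). A theorem concerning Fourier transforms. \emph{J. London Math. Soc.} 8, 227--231.
\item Hoyer, P. O., Shimizu, S., Kerminen, A. J. and Palviainen, M. (2008). Estimation of causal effects using linear non-Gaussian causal models with hidden variables. \emph{Int. J. Approx. Reason.} 49, 362--378.
\item Hunt, B. R., Sauer, T. and Yorke, J. A. (1992). Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bull. Am. Math. Soc.} 27, 217--238.
\item Kong, D., Yang, S. and Wang, L. (2022). Identifiability of causal effects with multiple causes and a binary outcome. \emph{Biometrika} 109, 265--272.
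\item Krantz, S. G. and Parks, H. R. (2002). \emph{A Primer of Real Analytic Functions}, 2nd ed. Birkh\"auser.
\item K\"uchenhoff, H. (1995). The identification of logistic regression models with errors in the variables. \emph{Statist. Papers} 36, 41--47.
\item Lukacs, E. (1970). \emph{Characteristic Functions}, 2nd ed. Griffin.
\item Mayer, A. and Wied, D. (2024). Endogeneity corrections in binary outcome models with nonlinear transformations: identification and inference. Preprint.
\item Miao, W., Hu, W., Ogburn, E. L. and Zhou, X.-H. (2023). Identifying effects of multiple treatments in the presence of unmeasured confounding. \emph{J. Am. Statist. Assoc.} 118, 1953--1967.
\item Park, S. and Gupta, S. (2012). Handling endogenous regressors by joint estimation using copulas. \emph{Market. Sci.} 31, 567--586.
\item Reiers{\o}l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18, 375--389.
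\item Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. \emph{J. Am. Statist. Assoc.} 108, 177--186.
\item Shklyar, S. (2015). Identifiability of logistic regression with homoscedastic error: Berkson model. arXiv:1508.02841.
\item Shuai, K., Luo, S., Zhang, Y., Xie, F. and He, Y. (2023). Identifiability and estimation of causal effects with non-Gaussianity and auxiliary covariates. arXiv:2304.14895.
\item Stefanski, L. A. and Carroll, R. J. (1987). Conditional scores and optimal scores for generalized linear measurement-error models. \emph{Biometrika} 74, 703--716.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Wang, Y. and Blei, D. M. (2019). The blessings of multiple causes. \emph{J. Am. Statist. Assoc.} 114, 1574--1596.
\item Yang, K. and Wu, Y. (2026). Exact global minimax risk near nonidentification. arXiv:2610.32546.
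\end{list}

\end{document}
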